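# Canonical Forms for Defeasible Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an infinite domain, a conclusion of the defeasible logic *DL* can hold in all models of a theory on that domain and yet have no proof. The model theory of *DL* closes this gap by admitting non-standard domains. We ask whether it can be closed instead by rewriting the theory, using new defined predicates but leaving the domain unchanged. For finite theories with first-order constraints and acyclic priorities, this is possible exactly when the facts and strict rules are equivalent to a canonical definite program. If the strict rules are not recursive, one polynomial-time rewriting works over all domains. However, there is a decidable partial order over which a single strict rule has no such rewriting. Thus the Jaffar–Stuckey theorem on canonical programs fails for definite constraint logic programs. We show that its counterpart for normal programs holds over every domain.

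## 1 Introduction

Defeasible logic draws both positive and negative conclusions, and it requires each of them to be established at a finite stage. Maher [13] gave a model theory for the logic *DL*, in which a model is a partial state of knowledge and belief over a domain. He observed that the models over the intended domain $\mathcal D$ do not always characterize provability. His semantics therefore uses all domains that satisfy the first-order theory of $\mathcal D$.

This has a cost. Someone who writes rules about dates or amounts must allow for non-standard dates and amounts in order to see what follows. It is natural to ask whether the cost is due to what a theory proves, or only to the way it is written. Call a theory *canonical* over $\mathcal D$ if it proves everything that holds in all its $\mathcal D$-models. Can every theory be replaced by a canonical theory that proves the same conclusions about the original predicates?

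The corresponding question for logic programs over the Herbrand domain has a positive answer. Jaffar and Stuckey [8] showed that every definite program has the same success and finite failure sets as a canonical one. Wallace [18] gave an effective transformation, which also covers negation. Blair and Brown [1] took the other route, keeping the program and enlarging the domain. In their survey, Jaffar and Maher [7] remarked that the results on canonical programs were likely to extend to constraint logic programming.

Two things prevent us from simply applying this work. First, the Herbrand domain supplies terms with which to count inference steps, and an arbitrary domain need not. Second, translating a theory into a logic program [14] and transforming the result does not return a defeasible theory. In *DL* the definite conclusions are determined by facts and strict rules alone, and they restrict the possible defeasible conclusions.

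In this paper we answer the question for finite theories with first-order constraints and an acyclic superiority relation. Defeasible rules, defeaters and priorities are never an obstacle: a theory has a canonical form if and only if the definite program formed by its facts and strict rules has one. The construction does not depend on the domain. Strict rules can be an obstacle. We construct a well-founded partial order, with a decidable theory, over which the rule

$$Y<X,\ p(Y)\rightarrow p(X)$$

has no canonical form. This holds although every element has a name and every first-order formula is available as a constraint. So the extension expected in [7] fails for definite programs. We prove that it holds for normal programs, uniformly in the domain.

The positive result adapts Moschovakis's stage comparison [16], together with Rosser's device of comparing a proof with a refutation. Ordinary stage comparison continues into the transfinite. The additional work here is to make the comparison, and every auxiliary predicate in it, stop at $\omega$. The negative result uses a well-quasi-order, in a way familiar from gap-order constraints [17] and limit Datalog [2]. Our domain is an ordered analogue of the generalized Urysohn spaces of [3, 4], with the triangle inequality reversed as in Lorentzian geometry [15].

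The next section presents *DL* over a domain. We then show how provability can be recorded in a canonical theory, and use this to construct canonical forms. After that we give the counterexample. We end with the consequences for constraint logic programs.

## 2 Defeasible Logic over a Domain

We follow [13, 14]. A signature $\Sigma$ contains the pre-defined symbols, including $=$, and a finite set $\Pi$ contains the predicates that a theory defines. A *domain* $\mathcal D$ is a non-empty $\Sigma$-structure. A *constraint* is a first-order $\Sigma$-formula. A *literal* is an atom over $\Pi$ or the classical negation of one, and ${\sim}q$ is the complement of $q$.

A *theory* $T$ consists of finitely many facts (literals, possibly with variables), finitely many labelled rules, and an acyclic relation $>$ on the labels. The body of a rule consists of a constraint and finitely many literals, and its head is a literal. A rule is strict ($\rightarrow$), defeasible ($\Rightarrow$), or a defeater ($\leadsto$).

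An *instance* of a rule is obtained by evaluating it in $\mathcal D$ under a valuation that satisfies its constraint. Instances inherit labels. For an evaluated literal $q$, let $R[q]$ be the set of instances with head $q$. Let $R_s[q]$ contain the strict ones, and $R_{sd}[q]$ those that are strict or defeasible.

A *conclusion* is an evaluated literal with one of the tags $+\Delta,-\Delta,+\partial,-\partial$. Let $E$ be a set of conclusions. An instance is *applicable* if $+\partial a\in E$ for all its body literals $a$, and *discarded* if $-\partial a\in E$ for one of them. The set $\Phi_T(E)$ of conclusions inferred from $E$ in one step contains:

- $+\Delta q$ iff $q$ is an instance of a fact, or some $r\in R_s[q]$ has $+\Delta a\in E$ for all its body literals $a$.
- $-\Delta q$ iff $q$ is not an instance of a fact, and every $r\in R_s[q]$ has a body literal $a$ with $-\Delta a\in E$.
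- $+\partial q$ iff $+\Delta q\in E$, or all of the following hold:
  1. some $r\in R_{sd}[q]$ is applicable;
  2. $-\Delta{\sim}q\in E$;
  3. for each $s\in R[{\sim}q]$ that is not discarded, there is an applicable $t\in R_{sd}[q]$ with $t>s$.
- $-\partial q$ iff $-\Delta q\in E$, and one of the following holds:
  1. every $r\in R_{sd}[q]$ is discarded;
  2. $+\Delta{\sim}q\in E$;
  3. some $s\in R[{\sim}q]$ is applicable, and every $t\in R_{sd}[q]$ with $t>s$ is discarded.

The operator $\Phi=\Phi_T$ is monotonic. Let $E^0=\emptyset$ and $E^{n+1}=\Phi(E^n)$. As in the bottom-up proof theory of [14], the *provable* conclusions are those in $\mathit{Pr}(T)=\bigcup_n E^n$. We write $\mathit{Cn}(T)$ for the least fixed point of $\Phi$.

A set is *coherent* if it never contains both $+dq$ and $-dq$, for $d\in\{\Delta,\partial\}$. The $\mathcal D$-models of [13] are exactly the coherent fixed points of $\Phi$. Coherence is preserved by $\Phi$ and by unions of chains, so $\mathit{Cn}(T)$ is coherent. Hence $\mathit{Cn}(T)$ is the set of conclusions that hold in all $\mathcal D$-models.

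**Definition 1.** $T$ is *canonical* over $\mathcal D$ if $\mathit{Pr}(T)=\mathit{Cn}(T)$. A *canonical form* of $T$ over $\mathcal D$ is a canonical theory $T'$, with the same $\Sigma$ and possibly more defined predicates, such that $\mathit{Pr}(T')$ and $\mathit{Pr}(T)$ agree on the literals over $\Pi$.

*Example 1.* Over the Herbrand domain generated by $0$ and $s$, consider

$$p(X)\rightarrow p(s(X)),\qquad p(X)\rightarrow q.$$

The conclusion $-\Delta p(s^n(0))$ first appears in $E^{n+1}$. So $-\Delta q$ holds in every model over this domain, but it is not provable. Replacing the second rule by $q\rightarrow q$ gives a canonical form.

The facts and strict rules of $T$ form a definite constraint logic program $P_T$, if we regard each $\neg p$ as a new predicate. For a definite program $P$, we write $P{\uparrow}n$ and $P{\downarrow}n$ for the upward and downward iterates of its immediate consequence operator over $\mathcal D$, and $\mathit{gfp}(P)$ for the greatest fixed point. The *success set* is $P{\uparrow}\omega$, which is the least fixed point. The *finite failure set* is the complement of $P{\downarrow}\omega$. The first two inference conditions give

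$$\begin{aligned}
+\Delta q\in \mathit{Pr}(T)&\iff +\Delta q\in \mathit{Cn}(T)\iff q\in P_T{\uparrow}\omega,\\
-\Delta q\in \mathit{Pr}(T)&\iff q\notin P_T{\downarrow}\omega,\\
-\Delta q\in \mathit{Cn}(T)&\iff q\notin \mathit{gfp}(P_T).
\end{aligned}\tag{1}$$

Following [8], a definite program $P$ is *canonical* if $\mathit{gfp}(P)=P{\downarrow}\omega$. A *canonical form* of $P$ is a canonical definite program, over the same domain, with the same success and finite failure sets on the predicates of $P$.

We need some familiar properties of *DL*, which we verify for arbitrary domains.

**Lemma 1.** *Let $V$ be $\mathit{Pr}(T)$ or $\mathit{Cn}(T)$.*

*(a) If $+\Delta q\in V$ then $+\partial q\in V$. If $-\partial q\in V$ then $-\Delta q\in V$.*

*(b) If $+\partial q\in V$ and $+\Delta q\notin V$ then $-\partial{\sim}q\in V$.*

*(c) If $+\partial{\sim}q\in V$ and $-\Delta q\in V$ then $-\partial q\in V$.*

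*Proof.* Part (a) is immediate.

For (b), take $E\subseteq V$ with $+\partial q\in\Phi(E)\subseteq V$. Conditions 1–3 for $+\partial q$ hold in $E$. Among the applicable members of $R_{sd}[q]$, choose $t$ with a label that is maximal in the transitive closure of $>$. This is possible because $>$ is acyclic and there are finitely many labels. Any $s\in R_{sd}[{\sim}q]$ with $s>t$ is discarded, since otherwise condition 3 gives an applicable $t'\in R_{sd}[q]$ with $t'>s>t$. Also $-\Delta{\sim}q\in E$. Hence $-\partial{\sim}q\in\Phi(E)$.

For (c), use condition 2 for $-\partial q$ if $+\Delta{\sim}q\in V$, and use (b) otherwise. ∎

## 3 Recording Provability

In this section we build a canonical theory that records, on new predicates, everything that $T$ proves. It is convenient to describe it first by three-valued definitions.

### 3.1 Systems of Definitions

*Formulas* are built from constraints and from atoms over new predicates, using the connectives

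$$\mathit{not}\ \eta,\qquad \eta_1\wedge\dots\wedge\eta_m,\qquad \exists\bar v_1\eta_1\vee\dots\vee\exists\bar v_m\eta_m .$$

Constraints are treated as atomic. The last form counts as a single connective, with immediate subformulas $\eta_1,\dots,\eta_m$. We allow $m=0$ and empty tuples $\bar v_i$, and we keep bound variables distinct from free ones. Formulas are evaluated in Kleene's strong three-valued logic, with constraints two-valued.

A *system* $\Psi$ gives one definition $p(\bar x):=\theta_p$ to each of finitely many new predicates, where the free variables of $\theta_p$ are among $\bar x$. Let $K^0$ leave every atom undefined, and let $K^{k+1}$ give $p(\bar d)$ the value of $\theta_p(\bar d)$ in $K^k$. A value, once defined, does not change. Let $K$ be the limit of this sequence.

We say that $\Psi$ *settles* over $\mathcal D$ if every instance of every subformula of a definition has, in some $K^k$, the value it has in $K$. In that case $K$ is a fixed point of the definitions.

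The theory $G(\Psi)$ has a further predicate $[\theta]$ for each subformula $\theta$, whose arguments are the free variables of $\theta$. It has the rule $[\theta_p]\Rightarrow p(\bar x)$ for each definition, and the following rules for each subformula.

| $\theta$ | Rules |
|---|---|
| a constraint or an atom | $\theta\Rightarrow[\theta]$ |
| $\eta_1\wedge\dots\wedge\eta_m$ | $[\eta_1],\dots,[\eta_m]\Rightarrow[\theta]$ |
| $\exists\bar v_1\eta_1\vee\dots\vee\exists\bar v_m\eta_m$ | $[\eta_i]\Rightarrow[\theta]$ for each $i$ |
| $\mathit{not}\ \eta$ | $\Rightarrow[\theta]$ and $[\eta]\Rightarrow\neg[\theta]$ |

The last line is the standard encoding of negation as failure by defeat.

**Lemma 2.** *If $\Psi$ settles over $\mathcal D$, then $G(\Psi)$ is canonical over $\mathcal D$. It proves $+\partial p(\bar d)$ iff $p(\bar d)$ is true in $K$, and $-\partial p(\bar d)$ iff $p(\bar d)$ is false in $K$.*

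*Proof.* There are no facts or strict rules, so every literal receives $-\Delta$ at stage 1. A negative literal either has no rule or is opposed by a rule with an empty body. So it receives $-\partial$ by stage 2, and never receives $+\partial$. Let $H_0$ consist of all $-\Delta$ conclusions and the $-\partial$ conclusions for negative literals.

Read $+\partial$ as true and $-\partial$ as false. If $E\supseteq H_0$ is coherent, then $\Phi(E)$ consists of $H_0$ and the results of one step of Kleene evaluation. That is, $[\theta]$ receives the value of $\theta$ when $\theta$ is atomic. Otherwise it receives the value that the connective computes from the immediate subformulas. Each $p$ receives the value of $[\theta_p]$.

Let $H$ consist of $H_0$ and the conclusions that record the values in $K$ of all atoms and subformulas. Since $K$ is a fixed point, $\Phi(H)=H$, and so $\mathit{Cn}(G(\Psi))\subseteq H$.

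Let $h$ exceed the depth of every definition by at least 2. By induction on $k$, and within that on subformulas, all values in $K^k$ are recorded by stage $2+(k+1)h$. Since $\Psi$ settles, $H\subseteq\mathit{Pr}(G(\Psi))$. ∎

### 3.2 Comparing Finite Stages

Fix a theory $T$. The *stage* $|z|$ of a conclusion $z$ is the least $n$ with $z\in E^n$. If $z$ is not provable then $|z|=\infty$, even if $z\in\mathit{Cn}(T)$.

A conclusion consists of a tuple of domain elements and one of finitely many *sorts* (a tag, a sign and a predicate). We may therefore let $w,x,y,z$ range over conclusions. A predicate with such arguments abbreviates a finite family of predicates, indexed by sorts. A quantifier $\exists y$ is one use of our disjunctive connective, with a disjunct for each sort.

Transcribing the inference conditions gives a formula $\varphi(z;E)$ that expresses $z\in E\cup\Phi(E)$. We write universal quantifiers as $\mathit{not}\,\exists\,\mathit{not}$. This formula has polynomial size and does not depend on $\mathcal D$. The symbol $E$ occurs in it only under an even number of negations.

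Now substitute for $E$ a three-valued property $\gamma$ of conclusions. Say that $\gamma$ has *extent* $(A,B)$ if it is true exactly on $A$ and false exactly outside $B$. Since $E$ occurs only positively, an induction on formulas gives

$$\begin{aligned}
\varphi(z;\gamma)\text{ is true}&\iff z\in A\cup\Phi(A),\\
\varphi(z;\gamma)\text{ is false}&\iff z\notin B\cup\Phi(B).
\end{aligned}\tag{2}$$

The system $\Psi_T$ has the definitions

$$\mathit{fin}(z):=\exists y\ \varphi(z;\beta(\cdot,y)),\qquad
\mathit{lt}(x,y):=\mathit{not}\ \varphi(y;\alpha(\cdot,x,y)),$$

where $\beta$ and $\alpha$ abbreviate

$$\begin{aligned}
\beta(w,y)&=\mathit{fin}(y)\wedge\mathit{not}\ \mathit{lt}(y,w),\\
\alpha(w,x,y)&=(\mathit{not}\ \mathit{fin}(x))\ \vee\ (\mathit{fin}(x)\wedge\mathit{lt}(w,x))\ \vee\ (\mathit{fin}(y)\wedge\mathit{lt}(w,y)\wedge\mathit{lt}(w,x)).
\end{aligned}$$

With $\mathit{lt}(w,x)$ in place of $\alpha$, the second definition would be the usual recursion for stage comparison. The other parts of $\alpha$ ensure that each instance of $\varphi$ depends on only finitely many stages of $T$.

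**Lemma 3.** *$\Psi_T$ settles over every domain. In its limit:*

- *$\mathit{fin}(z)$ is true if $|z|<\infty$, and is undefined otherwise;*
- *$\mathit{lt}(x,y)$ is undefined if $|x|=|y|=\infty$, and otherwise has the truth value of $|x|<|y|$.*

*Proof.* Let $K^*$ be the interpretation described in the statement. In $K^*$ the extents are as follows, where $n$ is finite and $C$ is the set of all conclusions.

| Property | Case | Extent |
|---|---|---|
| $\beta(\cdot,y)$ | $\lvert y\rvert=n$ | $(E^n,E^n)$ |
| $\beta(\cdot,y)$ | $\lvert y\rvert=\infty$ | $(\emptyset,C)$ |
| $\alpha(\cdot,x,y)$ | $\lvert x\rvert=n$ | $(E^{n-1},E^{n-1})$ |
| $\alpha(\cdot,x,y)$ | $\lvert x\rvert=\infty,\ \lvert y\rvert=n$ | $(E^{n-1},C)$ |
| $\alpha(\cdot,x,y)$ | $\lvert x\rvert=\lvert y\rvert=\infty$ | $(\emptyset,C)$ |

We first check, using (2), that $K^*$ is a fixed point. Consider the definition of $\mathit{fin}(z)$. If $|z|$ is finite, then $y=z$ makes it true. If $|z|=\infty$, then no $y$ makes it true, and $y=z$ prevents it from being false.

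Consider the definition of $\mathit{lt}(x,y)$. In the third row of the table, $\varphi(y;\alpha)$ has the truth value of $y\in E^n$. In the fourth row it is true, and in the fifth it is undefined. These are the required values. Since $K^*$ is a fixed point, every value defined in some $K^k$ agrees with $K^*$.

Next we show, by induction on $n$, that $K^{3n}$ defines $\mathit{fin}(z)$ whenever $|z|\le n$, and defines $\mathit{lt}(x,y)$ whenever $\min(|x|,|y|)\le n$. This is vacuous for $n=0$. Assume it for $n-1$, and put $k=3(n-1)$.

1. Let $|z|=n$. If $n=1$ then $z\in\Phi(\emptyset)$. If $n>1$ then there is a $y$ with $|y|=n-1$, and $\beta(\cdot,y)$ is true on $E^{n-1}$ in $K^k$. In both cases $\mathit{fin}(z)$ is true in $K^{k+1}$.
2. Let $|y|=n\le|x|$. In $K^{k+1}$ the third disjunct of $\alpha(w,x,y)$ is true for all $w\in E^{n-1}$. So $\mathit{lt}(x,y)$ is false in $K^{k+2}$.
3. Let $|x|=n$. In $K^{k+2}$ the atom $\mathit{fin}(x)$ is true. Moreover $\mathit{lt}(w,x)$ is defined for every $w$, by step 2 and the induction hypothesis. So $\alpha(\cdot,x,y)$ is two-valued, and $\mathit{lt}(x,y)$ is defined in $K^{k+3}$ for every $y$.

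This completes the induction, and shows that $K=K^*$.

It remains to show that the system settles. An instance of a subformula of $\alpha$ or $\beta$ involves finitely many atoms, so it reaches its value at a finite step.

Now fix $x$ and $y$. In the first, third and fourth rows of the table, the whole extent is already attained in $K^{3n}$. In the other rows it is attained in $K^0$. The value of any subformula of $\varphi$, after the substitution, is determined by this extent and the valuation. So these subformulas reach their values at a finite step, and so does the definition of $\mathit{lt}$.

The only formula left is $\exists y\,\varphi(z;\beta(\cdot,y))$. It is never false in $K$. When it is true it has a witness, and for that witness $\varphi$ is true at a finite step. ∎

Let $T^\sharp=G(\Psi_T)$. By coherence, at most one of $+dq$ and $-dq$ has a finite stage. Combining this with the two lemmas, we obtain the following.

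**Theorem 1.** *The theory $T^\sharp$ is computable from $T$ in polynomial time. It uses the same $\Sigma$, defines only new predicates, and consists of defeasible rules without priorities. Over every domain it is canonical and, for $d\in\{\Delta,\partial\}$ and either choice of sign,*

$$\pm dq\in\mathit{Pr}(T)\iff \pm\partial\,\mathit{lt}(+dq,-dq)\in\mathit{Pr}(T^\sharp).$$

## 4 Canonical Forms

A canonical form must put the recorded conclusions back on the original literals, with the original tags. Defeasible rules cannot do this for the definite conclusions. We now show that there is no other difficulty.

**Theorem 2.** *A theory $T$ has a canonical form over $\mathcal D$ if and only if the definite program $P_T$ has one. Moreover, from $T$ and a definite program $Q$ we can compute, in polynomial time, a theory that is a canonical form of $T$ over every domain over which $Q$ is a canonical form of $P_T$.*

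*Proof.* If $T'$ is a canonical form of $T$, then $P_{T'}$ is a canonical form of $P_T$, by (1).

Conversely, let $Q$ be a canonical form of $P_T$. Rename all predicates of $Q$ to fresh ones, and write $q^\circ$ for the atom that now corresponds to the literal $q$. Let $S$ be the theory whose strict rules are the renamed clauses.

In $S$, an induction on $n$ shows that if $\pm\Delta a$ is present at stage $n$, then $\pm\partial a$ is present at stage $n+1$. Let $H$ consist of the $\Delta$-conclusions in $\mathit{Cn}(S)$ and their copies with $\partial$ in place of $\Delta$. All rules of $S$ are strict, so $\Phi_S(H)\subseteq H$, and hence $\mathit{Cn}(S)\subseteq H$. Since $Q$ is canonical, (1) and the induction give $H\subseteq\mathit{Pr}(S)$. Thus $S$ is canonical and, writing $V=\mathit{Pr}(T)$,

$$\pm\partial q^\circ\in\mathit{Pr}(S)\iff\pm\Delta q^\circ\in\mathit{Pr}(S)\iff\pm\Delta q\in V.$$

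Let $T'$ consist of $S$, $T^\sharp$, and the rules

$$q^\circ\rightarrow q,\qquad \mathit{lt}(+\partial q,-\partial q)\Rightarrow q,$$

where $q$ ranges over $p(\bar x)$ and $\neg p(\bar x)$ for $p\in\Pi$. There are no priorities. The added rules do not affect the predicates of $S$ or $T^\sharp$, so $\mathit{Pr}(T')$ and $\mathit{Cn}(T')$ agree on those predicates.

Let $V'$ be either $\mathit{Pr}(T')$ or $\mathit{Cn}(T')$. It suffices to show that $V'$ agrees with $V$ on each evaluated literal $q$ over $\Pi$. Each such literal is the head of exactly two instances. So the inference conditions for $q$ refer to finitely many conclusions, and in both cases $V'$ and $\Phi_{T'}(V')$ agree on $q$.

It follows at once that $\pm\Delta q\in V'$ iff $\pm\Delta q\in V$. By Theorem 1 and Lemma 1(a), some instance for $q$ is applicable in $V'$ iff $+\partial q\in V$, and both instances are discarded iff $-\partial q\in V$. Therefore

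$$\begin{aligned}
+\partial q\in V'&\iff +\Delta q\in V\ \text{ or }\ \{+\partial q,\ -\Delta{\sim}q,\ -\partial{\sim}q\}\subseteq V,\\
-\partial q\in V'&\iff -\Delta q\in V\ \text{ and }\ \{-\partial q,\ +\Delta{\sim}q,\ +\partial{\sim}q\}\cap V\ne\emptyset.
\end{aligned}$$

By Lemma 1(a) and (b), the first condition is equivalent to $+\partial q\in V$. By Lemma 1(a) and (c), the second is equivalent to $-\partial q\in V$. ∎

If $P_T$ is not recursive, its downward iteration stops after finitely many steps, and we can take $Q=P_T$.

**Corollary 1.** *If the strict rules of $T$ are not recursive, then one theory, computable in polynomial time, is a canonical form of $T$ over all domains.*

Recursive strict rules can be handled when the domain is able to count. A *counter* is a pair of constraints $\mathit{zero}(N)$ and $\mathit{next}(N,N')$ with the following properties. The first has a unique solution $e_0$. The second defines a partial injection, whose range omits $e_0$ and under which $e_0$ has an infinite orbit $e_0,e_1,\dots$.

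A Herbrand domain with a constant and a function symbol $f$ of positive arity has a counter, given by $N'=f(N,\dots,N)$. So do the integers, rationals and reals with $0,1,+$, by $N'=N+1\wedge N'\neq0$. The next proposition is the step-counting idea of [18], adapted to this setting.

**Proposition 1.** *Over a fixed domain with a counter, every definite program, and hence every defeasible theory, has a canonical form computable in polynomial time.*

*Proof.* For an atom $a$, let $\mathit{lo}_a(N)$, $\mathit{hi}_a(N)$ and $\mathit{run}_a(N)$ be copies of $a$ with fresh predicates and an extra argument. We define a program $Q$ from $P$. For each clause $a\leftarrow c,b_1,\dots,b_m$ of $P$, it has the clause

$$\mathit{lo}_a(N')\leftarrow \mathit{next}(N,N'),\,c,\,\mathit{lo}_{b_1}(N),\dots,\mathit{lo}_{b_m}(N)$$

and the same clause with $\mathit{hi}$ for $\mathit{lo}$. It has the clause $\mathit{junk}(N')\leftarrow\mathit{next}(N,N'),\mathit{junk}(N)$. Finally, for each predicate $p$ of $P$, with $a=p(\bar x)$, it has

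$$\begin{array}{ll}
\mathit{lo}_a(N)\leftarrow\mathit{junk}(N), & \mathit{run}_a(N)\leftarrow\mathit{lo}_a(N),\\
\mathit{hi}_a(N)\leftarrow\mathit{junk}(N), & \mathit{run}_a(N)\leftarrow\mathit{next}(N,N'),\,\mathit{hi}_a(N),\,\mathit{run}_a(N'),\\
\mathit{hi}_a(N)\leftarrow\mathit{zero}(N),\qquad & a\leftarrow\mathit{zero}(N),\,\mathit{run}_a(N).
\end{array}$$

To see that $Q$ is canonical, we show that each atom in $Q{\downarrow}\omega$ is the head of an instance whose body lies in $Q{\downarrow}\omega$. This is automatic for atoms that head only finitely many instances, which leaves $\mathit{lo}_a(e)$ and $\mathit{hi}_a(e)$. If the predecessors of $e$ can be followed forever, then $\mathit{junk}(e)\in Q{\downarrow}\omega$ and the $\mathit{junk}$ clause serves. Otherwise all derivations from the atom have bounded depth, so it either succeeds or fails finitely.

By induction on $n$, $\mathit{lo}_a(e_n)$ succeeds iff $a\in P{\uparrow}n$, and $\mathit{hi}_a(e_n)$ succeeds iff $a\in P{\downarrow}n$. These atoms fail finitely when they do not succeed. Since $P{\uparrow}\omega\subseteq P{\downarrow}\omega$, the atom $\mathit{run}_a(e_0)$ succeeds iff $a\in P{\uparrow}\omega$, and fails finitely iff $a\notin P{\downarrow}\omega$. The same then holds for $a$ in $Q$. The claim for theories follows from Theorem 2. ∎

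## 5 A Strict Rule with No Canonical Form

We now construct a domain in which every greatest fixed point of a definite program is determined by finite thresholds, while some finite failure set is not. Informally, a constraint in this domain can require an interval to be long, but it cannot compare the lengths of two long intervals.

### 5.1 The Space $U$

A *length* is a pair $(i,j)$ of natural numbers, written $i\omega+j$. Lengths are added componentwise and ordered lexicographically, so they are well-ordered. Those with $i=0$ are *finite*, and we identify them with natural numbers.

**Definition 2.** A *space* is a strict partial order with a non-zero length $\tau(a,b)$ for each pair $a<b$, such that

$$\tau(a,b)+\tau(b,c)\le\tau(a,c)\qquad\text{whenever } a<b<c.$$

A finite acyclic directed graph whose edges are weighted by non-zero lengths *generates* a space. The order is reachability, and $\tau(a,b)$ is the greatest weight of a path from $a$ to $b$.

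Finite spaces can be amalgamated. Suppose $B$ and $C$ agree on $A=B\cap C$. Take the graph whose edges are the pairs $a<b$ of $B$ and of $C$, weighted by their lengths. On a path between points of $B$, each excursion through $C\setminus A$ begins and ends in $A$. It can therefore be replaced by one edge of $A$ of at least the same weight. The same holds with $B$ and $C$ exchanged. So the graph is acyclic, and it generates a space with $B$ and $C$ as subspaces.

Fraïssé's construction (see [6]) now gives a countable space $U$ with the *extension property*: if $A$ is a finite subspace of $U$ and $C$ is a finite space extending $A$, then $C$ embeds in $U$ by a map that fixes $A$. Finite spaces can be enumerated and their amalgams computed. So we may take $U$ to have computable $<$ and $\tau$.

Let $N\ge1$ be finite, and let $\bar a,\bar b$ be tuples of the same arity, possibly from different spaces. Write $\bar a\equiv_N\bar b$ if $a_i\mapsto b_i$ is a well-defined order isomorphism and

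$$\min(\tau(a_i,a_j),N)=\min(\tau(b_i,b_j),N)\qquad\text{whenever }a_i<a_j.$$

Write $\bar a\preceq_N\bar b$ if, in addition, $\tau(a_i,a_j)\le\tau(b_i,b_j)$ for all such pairs. Thus $\preceq_N$ keeps short intervals fixed and allows long ones to be stretched.

**Lemma 4.** *Let $\bar a\bar c$ be a tuple in any space, and let $\bar b$ be a tuple in $U$ with $\bar a\preceq_N\bar b$. Then there is a tuple $\bar d$ in $U$ with $\bar a\bar c\preceq_N\bar b\bar d$.*

*Proof.* Let $A\subseteq C$ be the subspaces on $\bar a$ and on $\bar a\bar c$. Give each pair $a_i<a_j$ the weight $\tau(b_i,b_j)$, and give every other pair $x<y$ of $C$ the weight $\tau(x,y)$. Let $\tau'$ be the length function that these weights generate. Clearly $\tau'\ge\tau$.

If $\tau(x,y)<N$, then every edge on a path from $x$ to $y$ has length less than $N$, so its weight equals its length. Hence $\tau'(x,y)=\tau(x,y)$.

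Now consider a path from $a_i$ to $a_j$, and cut it at its points in $A$. A piece from $a_k$ to $a_l$ with one edge has weight $\tau(b_k,b_l)$. A longer piece uses only the old lengths, so its weight is at most $\tau(a_k,a_l)\le\tau(b_k,b_l)$. By the inequality of Definition 2 for $\bar b$, the whole path has weight at most $\tau(b_i,b_j)$. Hence $\tau'(a_i,a_j)=\tau(b_i,b_j)$.

By the extension property, $(C,<,\tau')$ embeds in $U$ with $\bar a$ sent to $\bar b$. Take $\bar d$ to be the image of $\bar c$. ∎

A relation on $U$ is *$N$-regular* if it is a union of $\equiv_N$-classes, and *regular* if it is $N$-regular for some $N$. An $N$-regular relation is also $M$-regular for every finite $M\ge N$. The definitions also give the following, for finite $M\ge N$:

$$\text{if all lengths in }\bar e\text{ are at most }M,\text{ then }\{\bar a:\bar e\preceq_N\bar a\}\text{ is }M\text{-regular.}\tag{3}$$

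**Lemma 5.** *Every relation that is first-order definable without parameters in $(U,<)$ is regular. It is decidable whether a given tuple of $U$ satisfies a given formula.*

*Proof.* Atomic formulas define $1$-regular relations, and Boolean operations preserve regularity. Let $R\subseteq U^{k+1}$ be $N$-regular, and put $M=(k+1)N$. We claim that $\bar a$ is in the projection of $R$ iff there is a tuple $\bar ef\in R$, with all lengths at most $M$, such that $\bar e\preceq_N\bar a$.

If there is such a tuple, Lemma 4 supplies a witness for $\bar a$. Conversely, let $\bar ac\in R$. Weight the pairs of this tuple by $\min(\tau,N)$, and let $\tau^-$ be the generated length function. Then

$$\min(\tau,N)\le\tau^-\le\min(\tau,M).$$

A copy $\bar ef$ of the resulting space in $U$ satisfies $\bar ef\preceq_N\bar ac$, so it lies in $R$. This proves the claim. By (3), the projection is $M$-regular.

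The argument is effective. The bound $N$ can be computed from the formula. There are finitely many isomorphism types of tuples $\bar ef$ with lengths at most $M$, and a copy of each can be found in $U$ by search. So the claim reduces an existential formula to finitely many instances of its subformula. ∎

The main step is to extend regularity from first-order formulas to greatest fixed points.

**Lemma 6.** *Let $Q$ be a definite program over $(U,<)$ whose constraints are first-order formulas without parameters. Then each predicate denotes a regular relation in $\mathit{gfp}(Q)$.*

*Proof.* By Lemma 5, choose $N$ so that all constraints of $Q$ are $N$-regular. Extend $\preceq_N$ to atoms with the same predicate. For a set $B$ of atoms, let $B^{\uparrow}$ be its upward closure among the atoms over $U$. Call $B$ *self-supporting* if each of its atoms is the head of a clause instance whose body lies in $B^{\uparrow}$.

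If $B$ is self-supporting then $B^{\uparrow}\subseteq\mathit{gfp}(Q)$. To see this, let $g\in B$ and $g\preceq_N g'$, and apply Lemma 4 to the valuation in the instance for $g$. The new valuation has head $g'$, and it satisfies the constraint by $N$-regularity. Its body atoms lie above the old ones, so they are in $B^{\uparrow}$. Thus $B^{\uparrow}$ is contained in its own set of immediate consequences, as required.

In particular, $G=\mathit{gfp}(Q)$ is upward closed. There are finitely many $\equiv_N$-classes of atoms. Within each class, $\preceq_N$ is the componentwise order on tuples of lengths. A finite product of well-orders is a well-quasi-order (Dickson's lemma), so $G=B^{\uparrow}$ for some finite $B$.

The atoms in $B$ may involve infinite lengths, which we now remove. For each atom in $B$, choose an instance with that head and with its body in $G$. Let $A$ be a finite subspace containing all values of variables in these instances. Choose a finite $M\ge N$ so large that the map

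$$h(i\omega+j)=iM+j$$

preserves the order among the lengths in $A$ and their pairwise sums. Since $h$ is additive and sends non-zero lengths to non-zero lengths, $(A,<,h\circ\tau)$ is a space. Embed it in $U$, writing $a\mapsto a'$.

For every length $v$ we have $h(v)\le v$ and $\min(h(v),N)=\min(v,N)$. So, for tuples from $A$,

$$\bar a'\preceq_N\bar a,\qquad\text{and}\qquad \bar a\preceq_N\bar b\ \text{ implies }\ \bar a'\preceq_N\bar b'.$$

By the first property, the images of the chosen instances still satisfy their constraints. By the second, their bodies lie in $(B')^{\uparrow}$. Hence $B'$ is self-supporting, and

$$(B')^{\uparrow}\subseteq G=B^{\uparrow}\subseteq(B')^{\uparrow}.$$

The set $B'$ is finite and all its lengths are finite. So each predicate of $G$ is regular, by (3). ∎

### 5.2 The Domain $\mathcal W$

Fix $o\in U$. Let $\mathcal W$ be the set $\{a\in U:o<a\}$, with the order $<$ and a constant for each element. The function $\tau$ is not in the signature. The theory of $\mathcal W$ is decidable, by Lemma 5 and relativization. The order is well-founded, since $a<b$ implies $\tau(o,a)<\tau(o,b)$. Put

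$$L=\{a\in\mathcal W:\tau(o,a)\text{ is infinite}\}.$$

**Proposition 2.** *No predicate of a definite program over $\mathcal W$ denotes $L$ in the greatest fixed point.*

*Proof.* Let $Q$ be a definite program over $\mathcal W$ with a unary predicate $p$, and let $\bar c$ list the constants in $Q$. We convert $Q$ to a program over $(U,<)$ without parameters. Give every predicate extra arguments $Z_0,\bar Z$, passed unchanged from head to body. Replace the constants by $\bar Z$, and restrict all the original variables and quantifiers to elements above $Z_0$.

Then $\mathit{gfp}(Q)$ is the section of the new greatest fixed point at $(o,\bar c)$. By Lemma 6 there is an $N$ such that membership of $p(a)$ in $\mathit{gfp}(Q)$ depends only on the $\equiv_N$-class of $(a,o,\bar c)$.

By the extension property there are $a,b>o$, each incomparable with all of $\bar c$, such that $\tau(o,a)=\omega$ and $\tau(o,b)=N$. Then $(a,o,\bar c)\equiv_N(b,o,\bar c)$, but $a\in L$ and $b\notin L$. ∎

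Let $T_0$ consist of the rule $Y<X,\ p(Y)\rightarrow p(X)$. Let $T_1$ be $T_0$ together with the fact $\neg p(X)$. The second theory shows that the obstacle remains if we ask to preserve only the defeasible conclusions.

**Theorem 3.** *Over the decidable domain $\mathcal W$:*

1. *Neither the program $P_{T_0}$ nor the theory $T_0$ has a canonical form.*
2. *There is no theory $T'$ such that $\mathit{Cn}(T')$ and $\mathit{Pr}(T_1)$ contain the same $+\partial$ and $-\partial$ conclusions about $p$ and $\neg p$.*

*Proof.* The atom $p(a)$ is in $P_{T_0}{\downarrow}n$ iff there is a chain of $n$ elements strictly between $o$ and $a$. Such a chain implies $\tau(o,a)\ge n+1$. Conversely, suppose $\tau(o,a)\ge n+1$, and take the space $0<1<\dots<n+1$ with $\tau(i,j)=j-i$. Its endpoints satisfy $(0,n+1)\preceq_1(o,a)$, so Lemma 4 provides the chain.

Hence $p$ denotes $L$ in $P_{T_0}{\downarrow}\omega$. It would then denote $L$ in the greatest fixed point of any canonical form of $P_{T_0}$, contrary to Proposition 2. Together with Theorem 2, this proves part 1.

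For part 2, note that $T_1$ proves $+\partial\neg p(a)$ for every $a$. By Lemma 1(a) and (c), it proves $-\partial p(a)$ iff it proves $-\Delta p(a)$, that is, iff $a\notin L$. Suppose that $T'$ is as described. The same lemma, applied to $\mathit{Cn}(T')$, gives

$$-\Delta p(a)\in\mathit{Cn}(T')\iff-\partial p(a)\in\mathit{Cn}(T')\iff a\notin L.$$

By (1), $p$ denotes $L$ in $\mathit{gfp}(P_{T'})$. This again contradicts Proposition 2. ∎

## 6 Constraint Logic Programs

The domain $\mathcal W$ meets the usual requirements of constraint logic programming [7]. Each element is the unique solution of a constraint, and constraints are closed under negation, so the domain is solution compact. Its theory is complete and decidable, so it has a complete constraint solver. Theorem 3 shows that these properties do not suffice to extend the theorem of Jaffar and Stuckey.

The position changes when negation may be used in the transformed program. For a normal program, let $\Phi$ be Fitting's operator [5], acting on sets of signed atoms $+a$ and $-a$. Its least fixed point describes the three-valued consequences of the program over the given domain. Its finite stages give Kunen's semantics [9], extended to constraints by Stuckey [11].

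**Theorem 4.** *From a finite normal constraint logic program $P$ we can compute, in polynomial time, a normal program $P'$ with the same $\Sigma$ such that, over every domain, Fitting's operator for $P'$ reaches its least fixed point by stage $\omega$. On the predicates of $P$, this fixed point equals stage $\omega$ of Fitting's operator for $P$.*

*Proof.* Lemma 3 uses only the fact that $\Phi$ is given by a first-order formula in which $E$ occurs positively. This is true of Fitting's operator. Form the corresponding system, and add the definition

$$p(\bar x):=\mathit{lt}(+p(\bar x),-p(\bar x))$$

for each predicate $p$ of $P$. The system still settles, since the new right-hand sides are atoms. The stages of Fitting's operator are coherent, so in the limit $p$ has the value that it has at stage $\omega$ for $P$.

Let $P'$ consist of the rules of Section 3.1, read as clauses, except that the two rules for $\mathit{not}\ \eta$ are replaced by $[\mathit{not}\ \eta]\leftarrow\mathit{not}\ [\eta]$. Fitting's operator for $P'$ performs exactly the step of Kleene evaluation described in the proof of Lemma 2. That proof now gives both claims. ∎

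In particular, over $\mathcal W$ the definite clause $p(X)\leftarrow Y<X,\ p(Y)$ is equivalent to a normal program that closes at $\omega$, but to no definite program that does.

## 7 Conclusion

We have shown that a finite theory of *DL* can be rewritten so that its intended models characterize provability exactly when its facts and strict rules have a canonical form as a definite program. The condition holds over every domain when the strict rules are not recursive, and for every theory when the domain has a counter. It can fail for one strict rule over a decidable partial order. There, no rewriting that preserves the conclusions removes the need for non-standard domains, and the cause lies in the monotonic part of the logic. Background on the logic and on the semantics of constraint programs can be found in [10, 12].
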